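# Learned Client Selection for Personalized Federated Learning: Optimal Per-Client Error in Polynomial Time under Bounded Gradient Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Client selection in personalized federated learning must find similar clients from very few samples. We study a population of unknown, possibly heavy-tailed client distributions whose stochastic gradients in $\mathbb R^d$ all have covariance at most $\sigma^2I$. Each client holds $m\gtrsim\log(1/\alpha)$ i.i.d. samples. We propose FedLACS, a method with Learned Attention-based Client Selection that uses polynomial time and polynomially many clients. With probability $0.99$, it lets a given client run any deterministic first-order method on its own population loss with gradient error
$$O\Big(r+\sigma\sqrt{\log(1/\alpha)/m}\Big),$$
where $r$ is the gradient dissimilarity to the client's nearest $\alpha$ fraction of the population. The error depends on neither the dimension nor the number of iterations. Only $\sigma$ and a crude upper bound on $r$ must be known, and no cluster structure is assumed. The same rate follows for stationarity of smooth nonconvex losses and for excess risk of convex losses on the unit ball. Both are optimal up to constants whenever the rate is below $\sigma\sqrt{d/m}$. The constants and polynomial exponents are very large.

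## 1 Introduction

Federated learning trains models on data held by many separate clients (McMahan et al., 2017). When their distributions differ, personalized federated learning (PFL) gives each client its own model, and the main question becomes whom that client should learn from. FedAMP weights clients by the similarity of their models (Huang et al., 2021). FedACS, designed for scarce data, keeps only the pairs whose cosine similarity exceeds a quantile (Chen et al., 2023). Its analysis concerns stationarity of a regularized training objective. This leaves the motivating question open: can useful collaborators be selected efficiently when no client has enough data to fit its own model?

Suppose that an $\alpha$ fraction of the clients share a target client's distribution. Table 1 lists how many samples per client existing approaches use to estimate a model to within the noise level of one coordinate.

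**Table 1.** Samples per client. The rows concern different models, as indicated.

| Approach | Model | Samples | Time |
|---|---|---|---|
| Local training | Means | $d$ | Polynomial |
| Pairwise tests (Blanchard et al., 2024) | Means | $\tilde O(\sqrt d)$ | Polynomial |
| Projection, then pairwise tests (Kong et al., 2020; Jain et al., 2023) | Linear regression | $\tilde O(\alpha^{-1/2})$ | Polynomial |
| Higher moments (Diakonikolas et al., 2025) | Linear regression, certifiable moments | $\alpha^{-\delta}$ | $d^{O(1/\delta)}$ |
| Implicit tensors (Liu and Li, 2022; Diakonikolas and Kane, 2024; Do and Dao, 2026) | Finite mixtures, Gaussian or known noise | Polylogarithmic | Polynomial |
| This paper | General losses and populations, bounded gradient covariance | $O(\log(1/\alpha))$ | Polynomial |

The earlier methods that combine polylogarithmic sample size with polynomial time need finitely many client types and a known noise law. For adversarial clients there is evidence that this combination is impossible: statistical query algorithms need superpolynomial resources even for Gaussian means (Diakonikolas et al., 2018). Federated populations lie between these cases. Their clients sample honestly, but each has its own unknown distribution, and neighbors are only approximately alike.

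We show that this intermediate case is tractable when all clients have bounded gradient covariance and polynomially many clients are available. FedLACS keeps the pattern of comparing, thresholding and aggregating, but it learns the similarity measure from the population. It gives a client access to its own population gradients, at any number of adaptively chosen points, with the optimal error. To our knowledge, no polynomial-time method was known to attain this error in this generality, even for the quadratic loss.

## 2 Personalized Federated Learning

### 2.1 Formulation

A client is a distribution $P$ together with $m$ i.i.d. samples from it. For a loss $\ell$ on a domain $\mathcal D\subseteq\mathbb R^d$, let $F_P(w)=\mathbb E_{\xi\sim P}\,\ell(w;\xi)$. We assume $\nabla F_P=\mathbb E\,\nabla\ell$. The server draws clients independently from a population $\mathcal P$. The target client has distribution $P_0$, loss $F_0$, and its own independent sample.

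**Assumption 1.** For the target and every client in the population, $\operatorname{Cov}_{\xi\sim P}(\nabla\ell(w;\xi))\preceq\sigma^2I$ for all $w\in\mathcal D$.

**Definition 1.** Let $\operatorname{dist}(P,P')=\sup_{w\in\mathcal D}\|\nabla F_P(w)-\nabla F_{P'}(w)\|$. The *collaboration radius* $r_\alpha(P_0)$ is the least $r\ge0$ such that $\mathcal P\{P:\operatorname{dist}(P,P_0)\le r\}\ge\alpha$.

Thus $r_\alpha(P_0)$ is the threshold that a quantile rule would use for this client if the true dissimilarities were known.

A *first-order method* $\mathcal A$ is a deterministic algorithm that adaptively queries at most $K$ points $w^k\in\mathcal D$ and receives vectors $y^k$. Our goal is a run of $\mathcal A$ in which every $y^k$ is close to $\nabla F_0(w^k)$.

### 2.2 The proposed method: FedLACS

The inputs are $\mathcal A$, $\sigma>0$, a radius bound $r_{\max}$, and $\alpha,\eta\in(0,1/2]$, where $\eta$ is the failure probability. Set
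$$t=\Big\lceil\log_2\frac{2000}{\alpha^2\eta}\Big\rceil,\quad \beta=2^{-t},\quad b=\Big\lfloor\frac m{18t}\Big\rfloor,\quad s=\frac{\sigma}{\sqrt b},\quad \rho_g=2^{g+3}s .$$
We require $m\ge18t$. The *levels* are $g=0,\dots,G$, where $G$ is the least nonnegative integer with $\rho_G\ge2r_{\max}$. The remaining parameters are
$$U=\Big\lceil\frac{64}{\alpha^2}\Big\rceil,\qquad T=\Big\lceil\frac{10U(G+1)}{\alpha\eta}\Big\rceil,\qquad J=\Big\lceil\frac2\alpha\log\frac{5TK}\eta\Big\rceil,$$
$$n_1=\Big\lceil\frac{100d}{\alpha^2}\Big\rceil,\qquad n_2=\Big\lceil\frac{32}{\alpha^2}\log\frac{25(G+1)^3TKJ^2}{\eta}\Big\rceil .$$

Each client forms $18t$ disjoint blocks of $b$ samples. Its block-average gradients $Y_1(w),\dots,Y_{18t}(w)$ are i.i.d., with covariance at most $s^2I$.

**Learning a similarity gate.** Fix a point $w$ and a level $g$. For a pair of clients, the server forms
$$x_k=\frac{Y_k(w)-Y'_k(w)+\sqrt2\,s\,\nu_k}{2\rho_g},\qquad k=1,\dots,18t,\tag{1}$$
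where the $\nu_k$ are fresh standard Gaussian vectors. It pads these vectors with zeros to a dimension that is a power of two, and splits them in order into 18 *streams* of length $t$.

A feature map $\psi$ with values in $\mathbb R^N$ is applied to each stream, giving $\psi^1,\dots,\psi^{18}$. The *test of $\psi$* is the condition
$$|\langle\psi^{2k-1},\psi^{2k}\rangle|\le N^{2/3}\qquad\text{for }k=1,\dots,8.\tag{2}$$

> **Algorithm 1: training a gate at $(w,g)$**
>
> 1. Set $D=2^{60t}$. Let $\psi$ be the constant $e_1\in\mathbb R^D$, and start with no tests.
> 2. For $j=1,\dots,t$, replace $\psi$ by its tensor product with the $j$-th vector of the stream. Then, while the dimension $N$ of $\psi$ exceeds $D$:
>    - Add the test of $\psi$ to the gate.
>    - Draw $N^3$ fresh pairs of clients. Let $\widehat M$ be the symmetric part of the average of $\mathbf 1\{\text{pair passes all tests so far}\}\,\psi^{17}(\psi^{18})^\top$.
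>    - Replace $\psi$ by $\Pi\psi$, where the rows of $\Pi$ are the top $N/2$ orthonormal eigenvectors of $\widehat M$.
> 3. Add the test of the final $\psi$. The gate accepts a pair if it passes every test.

For similar clients, the inner products in (2) have size about $\sqrt N$, so these pairs pass. Among passing pairs, the feature means have a second-moment matrix whose trace is much smaller than $N$. Half of the dimensions can therefore be discarded with little loss. This allows $t$ tensor products, which raise a separation to its $t$-th power, while the dimension stays polynomial.

**Aggregating selected clients.** A *trial* at $(w,g)$ trains a gate and draws one *anchor* client and $n_1$ further clients. It returns the average of $Y_{18t}(w)$ over those clients that the gate accepts when paired with the anchor, or $0$ if there are none. The selected clients need not be close to the anchor. We will show that their deviations cancel.

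Running $J$ trials at every level gives a candidate list $\mathcal C(w)$. Let $\mathcal V(w)$ consist of the unit vectors $(c-c')/\|c-c'\|$ for distinct $c,c'\in\mathcal C(w)$. Given estimates $y_v$ of the gradient along these directions, we answer the query $w$ with
$$\operatorname*{arg\,min}_{c\in\mathcal C(w)}\ \max_{v\in\mathcal V(w)}|\langle v,c\rangle-y_v|.\tag{3}$$

**Learning a short profile.** The target has too few samples to supply all the $y_v$. Instead, the server learns a short list of measurements that identify a suitable coalition.

A *probe* is a pair $f=(w,v)$ with $\|v\|=1$. A client's *score* $z(f)$ is a median of its $18t$ numbers $\langle v,Y_k(w)\rangle$. The server keeps a list $\mathcal W$ of pairs $(f,h)$, where $h$ is a level. Score functions $z,z'$ are *$(c,g)$-close* if
$$|z(f)-z'(f)|\le c\,\rho_{\max(g,h)}\qquad\text{for all }(f,h)\in\mathcal W .$$

> **Algorithm 2: FedLACS**
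>
> 1. Start with $\mathcal W$ empty. In each of $T$ rounds, draw a fresh anchor, record its scores on $\mathcal W$, and start a new run of $\mathcal A$.
> 2. When $\mathcal A$ queries $w$, build $\mathcal C(w)$. For each probe $f=(w,v)$ with $v\in\mathcal V(w)$:
>    - Draw a fresh cohort of $n_2$ clients. For each level $g$, let $S_g$ be the members that are $(4,g)$-close to the round's anchor.
>    - Call $S_g$ *split* if, for some real $c$, at least $\alpha n_2/4$ of its members have $z(f)\le c$ and at least $\alpha n_2/4$ have $z(f)>c+8\rho_g$.
>    - If some $S_g$ is split, choose one such $g$ and abort the round. Add $(f,g)$ to $\mathcal W$, unless level $g$ already has $U$ entries.
>    - Otherwise take the smallest $g$ with $|S_g|\ge\alpha n_2/2$, and let $y_v$ be a median of $z(f)$ over $S_g$. If there is no such $g$, set $y_v=0$.
> 3. Answer the query by (3) and continue the run.
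> 4. Publish each completed run with its anchor's scores and the list $\mathcal W$ of that round.
> 5. The target takes a completed run whose anchor is $(2,g)$-close to it for the smallest possible $g$.

Every drawn client reports once. The target uploads nothing.

### 2.3 Relation to FedACS and mixture learning

The anchor comparison and the quantile threshold come from FedACS. We replace its cosine similarity by learned comparisons, and our theorem makes no claim about FedACS itself.

Building tensor features one factor at a time and compressing them is due to Liu and Li (2022), and was generalized by Diakonikolas and Kane (2024). Do and Dao (2026) use a clipped pair test to locate components of finite Gaussian mixtures without separation. In the first two works, compression relies on the mixture having few components. Our feature means can have full rank, and it is the test (2) that makes them compressible. Estimating a subspace from cross-moments of independent blocks follows Kong et al. (2020) and Jain et al. (2023).

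The rule of either splitting or certifying resembles the multifilter of Diakonikolas et al. (2018). Equation (3) is a standard minimum-distance selection (Devroye and Lugosi, 2001).

### 2.4 Analysis of FedLACS

**Theorem 1.** *Suppose Assumption 1 holds, $\alpha,\eta\in(0,1/2]$, and $m\ge18t$. For every first-order method $\mathcal A$ and every target with $r_\alpha(P_0)\le r_{\max}$, with probability at least $1-\eta$ the target obtains a completed run of $\mathcal A$ in which*
$$\max_k\|y^k-\nabla F_0(w^k)\|\le\mathcal E:=C\left(r_\alpha(P_0)+\sigma\sqrt{\frac{\log(1/(\alpha\eta))}{m}}\right).$$
*Here $C$ is a universal constant. The number of clients drawn is polynomial in $d$, $K$, $1/\alpha$, $1/\eta$ and $\log(2+r_{\max}\sqrt m/\sigma)$. The running time is polynomial in these quantities and $m$.*

Time counts real arithmetic operations, gradient evaluations and steps of $\mathcal A$, with eigendecompositions treated as exact. The proof is in Appendix A.

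**Remark.** The server's computation does not depend on the target. One execution serves every client at its own radius, each with probability $1-\eta$. The absence of $K$ from $\mathcal E$ is a benefit of collaboration: answering $K$ adaptive queries from one's own data alone needs $\Omega(\sqrt K)$ samples in the worst case (Steinke and Ullman, 2015).

**Remark.** For a fixed federation of $n$ clients, take $\mathcal P$ uniform. If the algorithm makes at most $n_0$ draws and $n\ge2n_0^2/\eta$, the draws are distinct and avoid the target except with probability $\eta$. Theorem 1 then holds with probability $1-2\eta$.

## 3 Consequences for Learning

### 3.1 Results in the nonconvex setting

**Corollary 1.** *Under the conditions of Theorem 1, suppose $\mathcal D=\mathbb R^d$, $F_0$ is $L$-smooth, and $F_0(w^1)-\inf F_0\le\Delta$. Let $\mathcal A$ take $K$ steps $w^{k+1}=w^k-y^k/L$ and return the iterate $\hat w$ with the smallest $\|y^k\|$. With probability at least $1-\eta$,*
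$$\|\nabla F_0(\hat w)\|\le3\mathcal E+\sqrt{2L\Delta/K}.$$

The last term can be made small by using more iterations and more clients, without increasing $m$. Hence a client with $r_\alpha(P_0)=O(\epsilon)$ reaches an $O(\epsilon)$-stationary point of its own population loss from $O((1+\sigma^2/\epsilon^2)\log(1/(\alpha\eta)))$ samples per client.

### 3.2 Results in the convex setting

**Corollary 2.** *Under the conditions of Theorem 1, suppose $\mathcal D$ is the unit ball and $F_0$ is convex with $\|\nabla F_0\|\le B$. There is a first-order method with $K$ queries whose output satisfies, with probability at least $1-\eta$,*
$$F_0(\hat w)-\min_{\mathcal D}F_0\le2\mathcal E+2B/\sqrt K .$$

Logistic regression satisfies Assumption 1 with $\sigma=1$ whenever every client's features have $\mathbb E\,xx^\top\preceq I$. The labels may be arbitrary.

Least squares on the unit ball satisfies it with $\sigma=2$ whenever every client has $\mathbb E y^4\le1$ and $\mathbb E\langle v,x\rangle^4\le1$ for unit $v$. In this bounded setting, the dependence of the batch size on $\alpha$ falls from the $\tilde O(\alpha^{-1/2})$ of Jain et al. (2023) to $O(\log(1/\alpha))$. Their method uses far fewer clients and allows arbitrary labels at the other clients.

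### 3.3 A matching lower bound

**Proposition 1.** *Let $\alpha\in(0,1/2]$ and $r\ge0$, and put*
$$e_0=\min\Big\{\sigma\sqrt{d/m},\ r+\sigma\sqrt{\log(1/\alpha)/m}\Big\}.$$
*Consider either the loss $\frac12\|w-\xi\|^2$ on $\mathbb R^d$ or the loss $-\langle w,\xi\rangle$ on the unit ball. There is a population satisfying Assumption 1, all of whose members have $r_\alpha\le r$, with the following property. For every algorithm, even one that knows $\mathcal P$, some member suffers gradient norm (first loss) or excess risk (second loss) at least $c\,e_0$ with probability at least $0.1$. Here $c>0$ is universal.*

For constant $\eta<0.1$ and large $K$, both corollaries are therefore optimal up to constants whenever their rate is below $\sigma\sqrt{d/m}$.

## 4 Conclusion

With bounded gradient covariance, logarithmically many samples per client and polynomially many clients, similarity-based selection can attain the optimal dimension-free error in polynomial time. It needs neither a mixture model nor a known noise law.

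The result establishes tractability and does not give a practical method. In our analysis $C$ exceeds $2^{34}$, the exponent of $1/\alpha$ is in the hundreds, and we ran no experiments. The method also has no formal privacy guarantee. Reducing the number of clients is the main remaining problem.

## Appendix A: Missing Proofs

Write $\Lambda=2^{34}$, $H=2^{16t}$ and $\|p\|_2=(\mathbb Ep^2)^{1/2}$. Our parameters satisfy $t\ge7$, $\beta\le\alpha^2/4000$ and $2U\beta\le\eta/10$.

### A.1 Anti-concentration

Call a random vector *smoothed* if, apart from zero padding, it equals $x_0+\gamma\nu$, where $\gamma>0$, $\operatorname{Cov}(x_0)\preceq\gamma^2I$, and $\nu$ is an independent standard Gaussian. Given the two clients' distributions, the vectors (1) are i.i.d. and smoothed.

**Lemma 1.** *Let $p$ be a real function of $k$ independent smoothed vectors that is affine in each vector separately. If $\|p\|_2>0$, then $\mathbb E|p|^{-1/4}\le4^k\|p\|_2^{-1/4}$.*

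*Proof.* Let $k=1$. Constants are trivial. Otherwise rescale so that $p=a+W+\nu$, where $\nu\sim N(0,1)$ is independent of $W$, $\mathbb EW=0$ and $\mathbb EW^2\le1$. Then $\|p\|_2^2\le a^2+2$. The density of $p$ is at most $(2\pi)^{-1/2}$, so
$$\mathbb E|p|^{-1/2}\le1+4/\sqrt{2\pi}<2.6 .$$

If $|a|\le3$, then $\|p\|_2^{1/4}\,\mathbb E|p|^{-1/4}\le11^{1/8}\sqrt{2.6}<4$.

If $|a|>3$, Chebyshev's inequality gives $\Pr(|p|<|a|/2)\le8/a^2$. By Cauchy–Schwarz,
$$\mathbb E|p|^{-1/4}\le(2/|a|)^{1/4}+\sqrt{20.8}/|a|\le3.2\,|a|^{-1/4}.$$
Since $\|p\|_2^{1/4}\le1.03|a|^{1/4}$, the claim follows.

For $k>1$, normalize $\|p\|_2=1$. Expand $p$ in an orthonormal basis of the affine functions of the last vector. The coefficients $p_i$ are separately affine in the other vectors. Discard those that vanish almost surely. The weights $\lambda_i=\|p_i\|_2^2$ sum to one. Apply the case $k=1$ to the last vector, then convexity of $u\mapsto u^{-1/8}$, then induction:
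$$\mathbb E|p|^{-1/4}\le4\,\mathbb E\Big(\sum_ip_i^2\Big)^{-1/8}\le4\sum_i\lambda_i\,\mathbb E\Big|\frac{p_i}{\|p_i\|_2}\Big|^{-1/4}\le4^k.\qquad\blacksquare$$

### A.2 The similarity gate

Let $Q$ be the law of one vector (1) given the two clients' distributions, and let $\delta_Q$ be its mean. Let $\mathbb E_Q$ average over a pair drawn from $\mathcal P\times\mathcal P$. For a trained gate, let $a(Q)$ be its acceptance probability on fresh vectors from $Q$.

**Lemma 2.** *(i) Every gate produced by Algorithm 1 has $a(Q)\ge1-\beta$ whenever $\int xx^\top dQ\preceq I$.*

*(ii) Define*
$$\zeta^2=\sup_{\|v\|=1}\mathbb E_Q\big[a(Q)\,\langle v,\delta_Q\rangle^2\,\mathbf 1\{|\langle v,\delta_Q\rangle|>\Lambda\}\big].$$
*Then $\mathbb E\zeta\le\beta$, where the expectation is over the training of the gate.*

*Proof.* Consider a current feature map $\psi$ with values in $\mathbb R^N$. It is linear in each stream vector used so far. Its mean and second moment under $Q$ are
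$$\phi_Q=\psi(\delta_Q,\dots,\delta_Q),\qquad\Gamma_Q=\mathbb E[\psi\psi^\top\mid Q]\succeq\phi_Q\phi_Q^\top .$$
Independent streams satisfy $\mathbb E[\langle\psi^1,\psi^2\rangle^2\mid Q]=\|\Gamma_Q\|_F^2$.

*Similar pairs pass.* Under the hypothesis of (i), both tensoring and projecting preserve $\Gamma_Q\preceq I$. The test (2) therefore fails with probability at most $8N/N^{4/3}=8N^{-1/3}$. For each $j$, the tested dimensions are distinct members of $\{2D,4D,\dots\}$. Including the final test, the total failure probability is at most $8(4t+1)D^{-1/3}\le\beta$. This proves (i).

*Passing pairs have small features.* Let $a'(Q)$ be the probability of passing all tests up to and including that of $\psi$. Then $a\le a'$. If $\Gamma_Q\ne0$, Lemma 1 and Markov's inequality give
$$\Pr\big(|\langle\psi^1,\psi^2\rangle|\le N^{2/3}\mid Q\big)\le4^{2t}\big(N^{2/3}/\|\Gamma_Q\|_F\big)^{1/4}.$$
The eight comparisons in (2) are independent given $Q$. Using also $\|\phi_Q\|^2\le\|\Gamma_Q\|_F$ and $a'\le\sqrt{a'}$, we obtain, for every $Q$,
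$$a'(Q)\|\Gamma_Q\|_F^2\le H^2N^{4/3},\qquad a'(Q)\|\phi_Q\|^2\le HN^{2/3}.\tag{4}$$

*Halving loses little.* Condition on the training so far. The tests do not read streams 17 and 18, so $\widehat M$ is unbiased for
$$M=\mathbb E_Q[a'(Q)\phi_Q\phi_Q^\top]\succeq0 .$$
By (4), $\operatorname{tr}M\le HN^{2/3}$, and hence $\lambda_{N/2+1}(M)\le2HN^{-1/3}$. Since $(\operatorname{tr}\Gamma_Q)^2\le N\|\Gamma_Q\|_F^2$, (4) also gives
$$\mathbb E\|\widehat M-M\|_F^2\le N^{-3}\,\mathbb E_Q[a'(Q)(\operatorname{tr}\Gamma_Q)^2]\le H^2N^{-2/3}.$$
Put $\epsilon^2=\lambda_{N/2+1}(M)+2\|\widehat M-M\|_F$. Then $\mathbb E\epsilon\le2\sqrt H\,N^{-1/6}$.

Write $\|h\|_a^2=\mathbb E_Q[a(Q)h(Q)^2]$. By Weyl's inequality, the quadratic form of $M$ is at most $\epsilon^2$ on unit vectors in $\ker\Pi$. Therefore
$$\big\|\langle u,(I-\Pi^\top\Pi)\phi_Q\rangle\big\|_a\le\epsilon\qquad\text{for all }\|u\|\le1.\tag{5}$$
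Let $\epsilon_j$ be the sum of these $\epsilon$ over the halvings for index $j$. Summing a geometric series gives
$$\mathbb E\epsilon_j\le17\sqrt H\,D^{-1/6}=17\cdot2^{-2t}.$$

*Large projections are amplified.* Fix a unit vector $v$ and write $\delta_v=\langle v,\delta_Q\rangle$. Throughout the algorithm, $u=\psi(v,\dots,v)$ has norm at most one. We track $\langle u,\phi_Q\rangle$, which starts at $1$. Tensoring multiplies it by $\delta_v$, and halving subtracts a term of the form (5).

Its final value $\tau$ therefore satisfies
$$\delta_v^t=\tau+\sum_{j=1}^t\omega_j\,\delta_v^{t-j},\qquad\|\omega_j\|_a\le\epsilon_j,$$
for some functions $\omega_j$ of $Q$. Applying (4) to the final test gives $\|\tau\|_a\le\sqrt H\,D^{1/3}=2^{28t}$.

Where $|\delta_v|>\Lambda$, division by $|\delta_v|^{t-1}$ yields
$$|\delta_v|\le\Lambda^{1-t}|\tau|+\sum_j\Lambda^{1-j}|\omega_j| .$$
The $\epsilon_j$ do not depend on $v$. Taking norms, then the supremum over $v$, then expectations,
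$$\mathbb E\zeta\le\Lambda^{1-t}2^{28t}+2\cdot17\cdot2^{-2t}=2^{34-6t}+34\cdot2^{-2t}\le2^{-t}.\qquad\blacksquare$$

### A.3 The candidate list

From now on fix the target, and let $r=r_\alpha(P_0)$. The set of *neighbors* $\mathcal N=\{P:\operatorname{dist}(P,P_0)\le r\}$ has $\mathcal P(\mathcal N)\ge\alpha$. Let $g^*\le G$ be the least level with $\rho_{g^*}\ge2r$, and write $\rho=\rho_{g^*}$. Then $\rho\le8s+4r$.

**Lemma 3.** *For every fixed $w$, a trial at $(w,g^*)$ returns a vector within $12\Lambda\rho$ of $\nabla F_0(w)$ with probability at least $\alpha/2$.*

*Proof.* Put $\mu=\nabla F_0(w)$, $\theta_P=\nabla F_P(w)$ and $R=r+2\Lambda\rho$. Condition on the anchor being a neighbor. This event has probability at least $\alpha$ and is independent of the gate. It suffices to prove success with conditional probability $1/2$.

By Lemma 2(ii), $\zeta\le10\beta$ with probability at least $0.9$. Fix such a gate. Let $Z$ denote the anchor with its data, and let $A(Z,P)$ be the probability that a fresh client with law $P$ is accepted. Define
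$$\bar A(P)=\mathbb E_ZA(Z,P),\qquad p(Z)=\mathbb E_PA(Z,P),\qquad S(Z)=\mathbb E_P[A(Z,P)(\theta_P-\mu)],$$
where $\mathbb E_P$ averages over $P\sim\mathcal P$.

*Deviations cancel.* For a unit vector $v$, let $h_v(P)=(|\langle v,\theta_P-\mu\rangle|-R)_+$. Pair $P$ with any neighbor. If $h_v(P)>0$, then $|\langle v,\delta_Q\rangle|>\Lambda$ and $h_v(P)\le2\rho|\langle v,\delta_Q\rangle|$. Conditioning on a neighbor costs a factor of at most $1/\alpha$, so
$$\sup_{\|v\|=1}\big(\mathbb E_P[\bar A\,h_v^2]\big)^{1/2}\le\frac{2\rho\zeta}{\sqrt\alpha}\le\frac{\alpha R}{100}.\tag{6}$$

Let $\chi(Z)=\mathbb E_P[A(Z,P)^2/\bar A(P)]$, with $0/0=0$. Since $A^2\le A$, we have $\mathbb E_Z\chi\le1$. Thus $\chi(Z)\le10$ with probability at least $0.9$. On this event, Cauchy–Schwarz and (6) give, for all unit $v$ simultaneously,
$$|\langle v,S(Z)\rangle|\le Rp(Z)+\mathbb E_P[A\,h_v]\le Rp(Z)+0.04\,\alpha R.\tag{7}$$

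*Enough clients are selected.* For two neighbors, (1) has mean of norm at most $1/2$ and covariance at most $I/64$, so Lemma 2(i) applies. By Markov's inequality, with probability at least $1-4\beta$ the anchor rejects at most a quarter of the mass of $\mathcal N$. In that case $p(Z)\ge3\alpha/4$.

*Sampling error is small.* Let $\hat p$ be the accepted fraction of the $n_1$ clients. Let $\hat S$ be $1/n_1$ times the sum of $Y_{18t}(w)-\mu$ over accepted clients. The gate does not read this block, so given $Z$ these are unbiased for $p(Z)$ and $S(Z)$.

Summing (6) over coordinates gives $\mathbb E_P[\bar A\|\theta_P-\mu\|^2]\le4dR^2$. Since $s\le R$, we get $\mathbb E\|\hat S-S\|^2\le5dR^2/n_1$. Also $\mathbb E(\hat p-p)^2\le1/(4n_1)$. By Chebyshev's inequality,
$$|\hat p-p|\le\alpha/4\qquad\text{and}\qquad\|\hat S-S\|\le\alpha R$$
both hold except with probability $0.09$.

All these events hold together with probability at least $0.71-4\beta\ge1/2$. Then $\hat p\ge\max(\alpha/2,\,2p/3)$. By (7), the error of the trial is
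$$\|\hat S\|/\hat p\le1.5R+2.08R\le4R\le12\Lambda\rho.\qquad\blacksquare$$

### A.4 Proof of Theorem 1

For a probe $f=(w,v)$, let $z^*(f)=\langle v,\nabla F_0(w)\rangle$. Call a client *accurate* if it is $(1,g^*)$-close to $z^*$ on the current list. Closeness obeys the triangle inequality in its first parameter and is preserved when the level increases.

*Scores of neighbors.* Consider a neighbor or the target, a fixed probe, and a level $g\ge g^*$. If $|z(f)-z^*(f)|>\rho_g$, then at least $9t$ blocks deviate from their mean along $v$ by more than $\rho_g/2=2^{g+2}s$. Chebyshev's inequality and a union bound give
$$\Pr\big(|z(f)-z^*(f)|>\rho_g\big)\le2^{18t}\,4^{-9t(g+2)}\le2^{-g}\beta.\tag{8}$$
Each level has at most $U$ entries. So such a client, if independent of $\mathcal W$, is accurate except with probability $\sum_hU2^{-h}\beta\le2U\beta$.

*Four events.* Each of the following fails with probability at most $\eta/5$.

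**(E1)** Every list $\mathcal C(w)$ contains a vector within $12\Lambda\rho$ of $\nabla F_0(w)$.

Trials use fresh clients, so Lemma 3 applies conditionally on the past. The failure probability is at most $TKe^{-\alpha J/2}$.

**(E2)** The target is accurate on the final list, and hence on all earlier lists.

This follows from (8), because the target's sample is independent of the server's computation.

**(E3)** At least $U(G+1)$ rounds have an accurate anchor.

Given the past, each round has one with probability at least $\alpha/2$. The expected waiting time is at most $2U(G+1)/\alpha$, and Markov's inequality applies.

**(E4)** Every cohort, with its probe $f$, has two properties.

- (a) At least $\alpha n_2/2$ members are accurate and satisfy $|z(f)-z^*(f)|\le\rho$.
- (b) For all $g$ and $c$, the empirical frequencies of the events $\{(4,g)\text{-close to the anchor},\ z(f)\le c\}$ and $\{(4,g)\text{-close to the anchor},\ z(f)>c\}$ are within $\alpha/8$ of their probabilities for a fresh client.

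Condition on the past, which fixes $f$, $\mathcal W$ and the anchor. Each member qualifies for (a) with probability at least $\alpha(1-(2U+1)\beta)\ge3\alpha/4$. By Hoeffding's inequality, (a) fails with probability at most $e^{-n_2\alpha^2/8}$.

For (b), we use the Dvoretzky–Kiefer–Wolfowitz inequality: the empirical distribution function of $n$ i.i.d. variables is uniformly within $u$ of the true one except with probability $2e^{-2nu^2}$ (Massart, 1990). Apply it to $z(f)$, replaced by $+\infty$ or by $-\infty$ for clients that are not close. Then (b) fails with probability at most $4(G+1)e^{-n_2\alpha^2/32}$. There are at most $TK(G+1)^2J^2$ cohorts, so the choice of $n_2$ gives the bound.

Assume from now on that all four events hold.

*Few rounds abort.* Let $\Psi_g$ be the probability that two independent fresh clients are $(8,g)$-close on the current list. It never increases.

Suppose a round aborts at probe $f$ and level $g$. By (E4b), there are two groups of clients, each of probability at least $\alpha/8$, that are $(4,g)$-close to the anchor and whose scores on $f$ are separated by more than $8\rho_g$. Any pair with one client from each group is $(8,g)$-close before $(f,g)$ is added, and is not afterwards. So the addition lowers $\Psi_g$ by at least $2(\alpha/8)^2=\alpha^2/32$.

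Consequently no level reaches $U$ entries, every abort adds an entry, and fewer than $U(G+1)$ rounds abort. By (E3), some completed round has an accurate anchor. By (E2), that anchor is $(2,g^*)$-close to the target.

It follows that the anchor of the run chosen in Step 5 is also $(2,g^*)$-close to the target. It is therefore $(3,g^*)$-close to $z^*$.

*The chosen run has correct scalar answers.* Consider any probe $f=(w,v)$ of that run. The members in (E4a) are $(4,g^*)$-close to the anchor, so they lie in $S_{g^*}$. The set used to compute $y_v$ therefore has level at most $g^*$ and is contained in $S_{g^*}$. At least $\alpha n_2/4$ of its members have scores at least $y_v$, and at least as many have scores at most $y_v$.

If $|y_v-z^*(f)|>9\rho$, one of these two groups is separated from the members in (E4a) by more than $8\rho$. Then $S_{g^*}$ is split, which is impossible in a completed round. Hence
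$$|y_v-\langle v,\nabla F_0(w)\rangle|\le9\rho .$$

*The chosen run has correct gradients.* Let $c^*$ be the candidate from (E1), and let $\hat c$ minimize (3). The objective in (3) is at most $12\Lambda\rho+9\rho$ at $c^*$, and thus also at $\hat c$. If $\hat c\ne c^*$, evaluating along the direction of $\hat c-c^*$ gives $\|\hat c-c^*\|\le24\Lambda\rho+18\rho$. In either case,
$$\|\hat c-\nabla F_0(w)\|\le(36\Lambda+18)\rho .$$
Finally, $\rho\le8s+4r$, $s\le6\sigma\sqrt{t/m}$, and $t=O(\log(1/(\alpha\eta)))$. This proves the error bound.

*Complexity.* We have $2^t\le4000/(\alpha^2\eta)$, so $D$ is polynomial in $1/(\alpha\eta)$. A gate uses $O(t(dD)^3)$ clients and stores $O(t\log(2d))$ matrices of side at most $2dD$. There are at most $TK(G+1)J$ trials and $TK(G+1)^2J^2$ cohorts. Since $s\ge\sigma/\sqrt m$, we have $G=O(\log(2+r_{\max}\sqrt m/\sigma))$. All costs are therefore polynomial as claimed. $\blacksquare$

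### A.5 Proofs of Corollaries 1 and 2

Work on the event of Theorem 1. For Corollary 1, smoothness gives
$$F_0(w^{k+1})\le F_0(w^k)-\frac{\|\nabla F_0(w^k)\|^2}{2L}+\frac{\|y^k-\nabla F_0(w^k)\|^2}{2L}.$$
Summing yields $\min_{k\le K}\|\nabla F_0(w^k)\|^2\le2L\Delta/K+\mathcal E^2$. Choosing the iterate by $\|y^k\|$ costs at most $2\mathcal E$ more.

For Corollary 2, project each $y^k$ onto the ball of radius $B$ to get $\tilde y^k$. This cannot increase its error. Run projected gradient descent with step $2/(B\sqrt K)$. For every $w\in\mathcal D$, the usual telescoping of squared distances gives
$$\frac1K\sum_{k=1}^K\langle\tilde y^k,w^k-w\rangle\le\frac{2B}{\sqrt K}.$$
Replacing $\tilde y^k$ by $\nabla F_0(w^k)$ adds at most $2\mathcal E$. Convexity gives the claim for the average iterate. $\blacksquare$

### A.6 Proof of Proposition 1

Put $\gamma=\sigma/\sqrt m$ and
$$q_1=\lfloor\log_2(1/\alpha)\rfloor,\qquad q_2=\lfloor r^2/(4\gamma^2)\rfloor,\qquad q=\min(d,\,q_1+q_2).$$
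Since $q_1\ge1$, $\gamma\sqrt q$ is at least a universal constant times $e_0$.

Let clients have law $N(\theta,\sigma^2I)$, with $\theta$ uniform on $\{\pm\gamma\}^q\times\{0\}^{d-q}$. For both losses, Assumption 1 holds and $\operatorname{dist}$ is the distance between the means. The clients that agree with a given client in the first $\min(q,q_1)$ coordinates have mass at least $\alpha$. They lie within distance $2\gamma\sqrt{q_2}\le r$ of it. Thus $r_\alpha\le r$.

Draw the target from this population. Other clients carry no information about its $\theta$. Its sample mean in each active coordinate is $N(\pm\gamma,\gamma^2)$, so any estimate $\hat\theta$ misses that coordinate's sign with probability at least $\Pr(N(0,1)>1)>0.15$.

The number of missed signs lies in $[0,q]$ and has mean at least $0.15q$. It is therefore at least $0.05q$ with probability at least $0.1$. On that event, $\|\hat\theta-\theta\|^2\ge0.05\,q\gamma^2$.

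For the quadratic loss, take $\hat\theta=\hat w$, since $\nabla F_0(\hat w)=\hat w-\theta$. For the linear loss, take $\hat\theta=\gamma\sqrt q\,\hat w$ and note that $\|\theta\|=\gamma\sqrt q$. The excess risk is
$$\|\theta\|-\langle\hat w,\theta\rangle\ge\frac{\|\hat\theta-\theta\|^2}{2\|\theta\|}\ge0.025\,\gamma\sqrt q .$$
In each case the probability bound holds on average over the target, and hence for some member of the population. $\blacksquare$
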